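# DEA EFFICIENCY AND PARETO EFFICIENCY FOR UNBOUNDED SETS OF DECISION-MAKING UNITS WITH SUBLINEAR OUTPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Charnes–Cooper–Wei equivalence of DEA efficiency and Pareto efficiency is extended from compact sets of Decision-Making Units to unbounded sets whose outputs grow sublinearly in the inputs. Compactness and attainment are required only on parts with bounded inputs, and are automatic when these parts are finite. For integer data with a sublinear power bound on outputs, the non-Archimedean infinitesimal in the efficiency test is replaced by an explicit real number. It depends only on the evaluated unit, the growth bound and the dimension, not on the number or size of the other units. For one output and at least two inputs its exponent is best possible. If that output is also bounded, the exact worst-case value is given by a recursion of Sylvester type.

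**Key Words**

Data Envelopment Analysis
Multicriteria Programming
Semi-infinite Programming
Non-Archimedean Infinitesimal
Sylvester Sequence

## 1. Introduction

The CCR ratio model [1] of Data Envelopment Analysis (DEA) calls a decision-making unit (DMU) efficient when some strictly positive weights give it the best ratio of outputs to inputs. Charnes, Cooper and Wei [2, Theorems 9 and 10] proved that this is equivalent to Pareto efficiency in the cone generated by a possibly infinite set of DMUs. They assume a compact DMU set, linear data, strict complementarity, and attainment in two semi-infinite programs. Their theorem gives no bound on how small the weights may have to be.

Some hypothesis is needed. On a compact convex set, positive weights support the properly efficient points [3], which in general are only dense among the Pareto points [4]. The two sets agree under local polyhedrality [5]. For general closed convex sets, Che, Kim, Kojima and Ryan [6] obtain an exact characterization by using a sequence of weight vectors in place of a single one.

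For finitely many DMUs, the replacement of the infinitesimal lower bound on the weights by a real number has been studied by Ali and Seiford [7], Mehrabian et al. [8], and Podinovski and Bouzdine-Chameeva [9]. Their thresholds depend on the whole data set. The usual determinant estimate for integer data [10] depends on the largest entry, so it gives nothing for an unbounded set of DMUs.

In this paper we keep a single real weight vector and allow unbounded DMU sets with sublinear outputs. Section 3 shows that DEA efficiency then passes from the parts with bounded inputs to the whole set. This contains the equivalence in [2]. Section 4 treats integer data with a sublinear power bound on outputs and strengthens both halves of the equivalence. Pareto efficiency yields weights above an explicit number, and approximate efficiency with such weights, tested on an explicit finite range of data, yields exact Pareto efficiency. Section 5 treats bounded integer outputs and at least two inputs. There we find the exact worst-case bound for one output, and the order of its logarithm for several outputs. For several unbounded outputs we do not claim that our bound is optimal.

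The proof in Section 3 adapts Radon's proof of Helly's theorem [11]. The extremal examples come from greedy sums of unit fractions, as in Curtiss's solution of Kellogg's problem [12]. The passage from product-sum inequalities to Sylvester numbers follows Izhboldin and Kurliandchik [13] and Soundararajan [14]. Averkov, Krümpelmann and Nill [15] use such inequalities for lattice simplices; we derive them for optimal DEA weights. For a single constant output, the existence of some uniform bound, without a value, can also be deduced from Maclagan's theorem on monomial ideals [16]. Standard facts on linear programming are taken from [10].

## 2. Model and Definitions

Let $X$ be any set of DMUs. DMU $x$ has inputs $f(x)\in R^m$ and outputs $g(x)\in R^s$. Fix the evaluated unit $x^0\in X$ and write

$$d=m+s,\qquad h(x)=(f(x),-g(x)),\qquad f^0=f(x^0),\qquad g^0=g(x^0).$$

Weights are written $W=(w,\mu)\in R^m\times R^s$. The norm $|\cdot|$ is the sum of absolute values, and $e_j$ is the $j$th unit vector. In examples a DMU is written as (inputs; outputs).

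**Assumption (B1):** For all $x\in X$ we have $f(x)\ge0$, $f(x)\ne0$ and $g(x)\ge0$. All components of $f^0$ and $g^0$ are positive.

For $Y\subset X$ put $Y^0=Y\cup\{x^0\}$. We say that $W\ge0$ *supports* $x^0$ on $Y$ if

$$w^Tf^0=\mu^Tg^0=1,\qquad W^Th(x)\ge0\quad\text{for all }x\in Y. \tag{1}$$

The supporting weights form a compact convex set.

**Definition 1.** DMU $x^0$ is *DEA efficient in* $Y$ if a strictly positive $W$ supports it on $Y$. In that case $\varepsilon(Y)$ denotes the maximum of $\min_iW_i$ over all supporting weights.

Thus $\varepsilon(Y)$ is the largest real $\varepsilon$ for which the program

$$(P_\varepsilon)\quad\begin{cases}\min\ w^Tf^0\\ \text{s.t. } W^Th(x)\ge0\ \text{ for all }x\in Y^0,\\ \qquad \mu^Tg^0=1,\qquad W_i\ge\varepsilon\ \ (i=1,\dots,d)\end{cases}$$

has value 1. With $\varepsilon$ infinitesimal, this is Program (P′) of [2].

**Definition 2.** DMU $x^0$ is *Pareto efficient in* $Y$ if there are no finitely supported $\lambda\ge0$ and no $t\ge0$, $t\ne0$, such that

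$$\sum_{x\in Y^0}\lambda(x)h(x)+t=h(x^0). \tag{2}$$

For linear $f$ and $g$, this is Pareto efficiency for Problem (VP′) of [2]. Both kinds of efficiency pass to subsets of $Y$.

Assumption (A6) of [2] is that the following program has an optimal solution for $Y=X$:

$$(\bar P_Y)\quad\begin{cases}\min\ W^Th(x^0)\\ \text{s.t. } W^Th(x)\ge0\ \text{ for all }x\in Y^0,\qquad W_i\ge1\ \ (i=1,\dots,d).\end{cases}$$

The first lemma is essentially the equivalence proved in [2]. We include a proof under our assumptions.

**Lemma 1.** Assume (B1).

(i) DEA efficiency in $Y$ implies Pareto efficiency in $Y$.

(ii) If $h(Y^0)$ is compact, then $x^0$ is DEA efficient in $Y$ if and only if it is Pareto efficient in $Y$ and $(\bar P_Y)$ has an optimal solution.

(iii) If $h(Y^0)$ is finite, the two kinds of efficiency coincide.

Proof: Multiplying (2) by a positive supporting $W$ gives $W^Tt\le0$, which proves (i). A large multiple of this $W$ solves $(\bar P_Y)$ with value 0.

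Now let $h(Y^0)$ be compact and let $x^0$ be Pareto efficient in $Y$. By (B1), the convex hull of the compact set $h(Y^0)\cup\{e_1,\dots,e_d\}$ misses the origin. Hence the convex cone $K$ generated by this set is closed. For $\eta>0$, the cone $K$ is disjoint from the compact convex set $\{h(x^0)-t:t\ge0,\ |t|=\eta\}$. Strong separation gives a vector $W$, nonnegative on $K$, with

$$0\le W^Th(x^0)<\eta W_i\qquad(i=1,\dots,d).$$

Scaling so that $\min_iW_i=1$ shows that $(\bar P_Y)$ has infimum 0. An optimal solution, rescaled, is therefore a positive supporting weight. This proves (ii).

A finite linear program with finite value attains it, which gives (iii). Q.E.D.

## 3. DEA Efficiency and Pareto Efficiency

We replace compactness of the DMU set by a condition on its large units.

**Assumption (B2):** For every $\eta>0$ there is an $L$ such that $|g(x)|\le\eta|f(x)|$ whenever $|f(x)|>L$.

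This holds vacuously when the inputs are bounded. For $L\ge|f^0|$ let

$$X_L=\{x\in X:|f(x)|\le L\}.$$

**Theorem 1.** Assume (B1) and (B2).

(i) DMU $x^0$ is DEA efficient in $X$ if and only if it is DEA efficient in every $X_L$.

(ii) If every $h(X_L)$ is compact, then $x^0$ is DEA efficient in $X$ if and only if it is Pareto efficient in $X$ and $(\bar P_{X_L})$ has an optimal solution for arbitrarily large $L$.

(iii) If every $h(X_L)$ is finite, then $x^0$ is DEA efficient in $X$ if and only if it is Pareto efficient in $X$.

Proof: Necessity in (i) is clear. For sufficiency, start with $L_1=|f^0|$. Given $L_j$, choose a positive $W^j$ that supports $x^0$ on $X_{L_j}$. Apply (B2) with $\eta=\min_iw^j_i/\max_r\mu^j_r$. This gives $L_{j+1}>L_j$ such that $W^j$ satisfies the constraint of every DMU outside $X_{L_{j+1}}$.

Thus $W^j$ can violate only constraints from $X_{L_{j+1}}\setminus X_{L_j}$. These sets are disjoint, so each constraint is violated by at most one of $W^1,\dots,W^d$.

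These $d$ points lie in the affine space of dimension $d-2$ defined by the two equations in (1). By Radon's theorem they can be divided into two groups whose convex hulls have a common point $W$. This point is strictly positive. For each $x\in X$, all members of at least one group satisfy the constraint of $x$, and hence so does $W$. This proves (i).

Parts (ii) and (iii) follow from (i) and Lemma 1. Q.E.D.

If $X$ is compact and the data are continuous and positive on $X$, then $X_L=X$ for large $L$. Part (ii) then gives Theorems 9 and 10 of [2].

Part (iii) covers frontiers that are not polyhedral. For example, the DMUs $(1,n^2;\,n)$, $n\ge1$, satisfy (B2). The weights $w=(n^2,1)$, $\mu=2n$ give $W^Th=(n-k)^2$ at the $k$th unit. Hence every unit is DEA efficient and spans its own extreme ray.

A bounded ratio $|g|/|f|$ cannot take the place of (B2), even for positive integer data. Let

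$$x^0=(1,2;\,1),\qquad x^n=(n^2+1,\ 2n^2-n;\ n^2),\quad n\ge1.$$

Under the normalization in (1), the constraint of $x^n$ reads $w_1\ge nw_2$. So $x^0$ is DEA efficient in every finite subset, and therefore Pareto efficient in $X$. It is not DEA efficient in $X$. Dividing each $x^n$ by $n^2$ gives a compact example with the same properties, so the attainment condition in (ii) cannot be omitted either.

## 4. Case of integer data

Counts, and measurements recorded to a fixed number of decimals, are integers in suitable units.

**Assumption (B3):** All $f(x)$ and $g(x)$ are integer vectors, and there are $M\ge1$ and $0\le\theta<1$ such that

$$|g(x)|\le M|f(x)|^\theta\qquad\text{for all }x\in X.$$

No bound is placed on the inputs or on the number of DMUs. Under (B1) and (B3), every supporting weight has $W_i\le1$ for all $i$. Put

$$q=|f^0|\,|g^0|,\qquad \kappa=\frac1{1-\theta},\qquad E_j=\frac{(2Mq)^{(1+\kappa)^j}}{2M},\qquad R_j=(ME_j)^\kappa .$$

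Then $E_0=q$ and

$$E_{j+1}=2^\kappa E_jR_j\ge2E_jR_j. \tag{3}$$

**Lemma 2.** Assume (B1) and (B3), and let $x^0$ be Pareto efficient in a finite set $Y$. Then

(i) $\varepsilon(Y)=\varepsilon(Y')$ for some $Y'\subset Y$ with at most $d-2$ elements;

(ii) $1/\varepsilon(Y)\le q\prod_{x\in Y}|h(x)|$.

Proof: By Lemma 1, $\varepsilon(Y)$ is defined and positive. It is the value of the linear program

$$\max\ \varepsilon\quad\text{s.t. (1) and } W_i\ge\varepsilon\ \ (i=1,\dots,d).$$

The two equations in (1) confine $(W,\varepsilon)$ to an affine space of dimension $d-1$. By duality and Carathéodory's theorem, some optimal dual solution has at most $d-1$ nonzero multipliers on inequalities. The multipliers of the bounds $W_i\ge\varepsilon$ sum to 1, so at most $d-2$ nonzero multipliers belong to DMUs. Deleting the other DMUs leaves the value unchanged. This proves (i).

The feasible region contains no line, so there is an optimal vertex. Substitute $W_i=\varepsilon$ for every bound active there. The remaining variables are determined by a square nonsingular integer system drawn from (1). Its rows have norms at most $|f^0|$, $|g^0|$ or $|h(x)|$, according to their origin, and all these numbers are at least 1. By Hadamard's inequality, the absolute value $\Delta$ of its determinant is at most $q\prod_{x\in Y}|h(x)|$. By Cramer's rule, $\varepsilon(Y)$ is a positive integer multiple of $1/\Delta$. Q.E.D.

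The bound in (ii) depends on the sizes of the other DMUs. The next lemma removes this dependence.

**Lemma 3.** Assume (B1) and (B3). Let $Y=\{x^1,\dots,x^n\}$, with $|f(x^1)|\le\dots\le|f(x^n)|$. Let $j$ be the largest number in $\{0,\dots,n\}$ such that

$$|f(x^a)|<R_{a-1}\qquad\text{for all }1\le a\le j.$$

Then $q\prod_{a=1}^j|h(x^a)|\le E_j$. If $x^0$ is Pareto efficient in $\{x^1,\dots,x^j\}$, then it is DEA efficient in $Y$ and $\varepsilon(Y)\ge1/E_j$.

Proof: Since $R_{a-1}^{1-\theta}\ge M$, for $a\le j$ we have

$$|h(x^a)|\le R_{a-1}+MR_{a-1}^\theta\le2R_{a-1}.$$

The first assertion follows from (3).

By Lemma 2(ii), some $W$ with all components at least $1/E_j$ supports $x^0$ on $\{x^1,\dots,x^j\}$. For $a>j$ we have $|f(x^a)|\ge R_j$, and so

$$w^Tf(x^a)\ge\frac{|f(x^a)|}{E_j}\ge M|f(x^a)|^\theta\ge|g(x^a)|\ge\mu^Tg(x^a).$$

Thus the same $W$ supports $x^0$ on $Y$. Q.E.D.

**Theorem 2.** Assume (B1) and (B3). Put

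$$\varepsilon_0=\frac1{E_{d-2}}=2M\,(2Mq)^{-\left(\frac{2-\theta}{1-\theta}\right)^{m+s-2}},\qquad \delta_0=\frac{\varepsilon_0}{2E_{d-1}},$$

and let $X^*=\{x\in X:|f(x)|<R_{d-2}\}$, so that $h(X^*)$ is finite. The following are equivalent.

(i) $x^0$ is Pareto efficient in $X$.

(ii) $x^0$ is DEA efficient in $X$.

(iii) $x^0$ is supported on $X$ by weights that are all at least $\varepsilon_0$.

(iv) $x^0$ is Pareto efficient in $X^*$.

(v) Program $(P_{\varepsilon_0})$ with $Y=X^*$ has a feasible solution of value less than $1+\delta_0$.

Proof: Assume (i), and let $Y\subset X$ be finite. Lemma 3, applied to the set $Y'$ of Lemma 2(i), gives $\varepsilon(Y)\ge1/E_{d-2}$. Thus any finitely many DMU constraints can be satisfied in the compact set

$$\{W:\ w^Tf^0=\mu^Tg^0=1,\ \ W_i\ge\varepsilon_0\text{ for all }i\}.$$

By compactness all of them can be satisfied there, which is (iii).

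The implications (iii) ⇒ (ii) ⇒ (i) ⇒ (iv) follow from the definitions and Lemma 1. Applying (i) ⇒ (iii) to $X^*\cup\{x^0\}$ gives (iv) ⇒ (v).

Finally, suppose that (i) fails. Choose a finite set $Y$, minimal under inclusion, in which $x^0$ is not Pareto efficient. Maximize $|t|$ subject to (2), $\lambda\ge0$ and $t\ge0$. The feasible set is bounded by (B1), and the value is positive. Take a basic optimal solution $(\lambda,t)$. Its $d$ basic columns include a slack column, so minimality shows that $Y$ has $n\le d-1$ elements.

Order $Y$ and define $j$ as in Lemma 3. If $j<n$, then $x^0$ is Pareto efficient in $\{x^1,\dots,x^j\}$ by minimality. Lemma 3 then makes it efficient in $Y$, a contradiction. Hence $j=n$, and $Y\subset X^*$.

Since $|h(x^0)|\le2q$, the basis determinant has absolute value at most

$$|h(x^0)|\prod_{x\in Y}|h(x)|\le2E_{d-1}.$$

Cramer's rule gives $|t|\ge1/(2E_{d-1})$. For any $W$ feasible in the program in (v), equation (2) now yields

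$$w^Tf^0-1=W^Th(x^0)\ge W^Tt\ge\varepsilon_0|t|\ge\delta_0 .$$

So (v) fails. Q.E.D.

The last example of Section 3 shows that the equivalence of (i) and (ii) fails for $\theta=1$. We next show that, for one output, the exponent in $\varepsilon_0$ is correct for every $\theta<1$.

**Lemma 4.** Let $m\ge2$, and let $b_1,\dots,b_m$ and $c_1,\dots,c_{m-1}$ be positive integers. Define

$$N_0=1,\qquad a_j=c_jb_jN_{j-1}+1,\qquad N_j=a_jN_{j-1}\qquad(1\le j<m).$$

Let $X$ consist of $x^0=(b;1)$ and the units $(a_je_j;c_j)$, $1\le j<m$. Then $x^0$ is DEA efficient in $X$, and every supporting weight satisfies $w_m\le1/(b_mN_{m-1})$.

Proof: Since $c_jb_j/a_j=1/N_{j-1}-1/N_j$, we have

$$\sum_{j<m}\frac{c_jb_j}{a_j}=1-\frac1{N_{m-1}}.$$

Conditions (1) read $\mu=1$, $w^Tb=1$ and $w_j\ge c_j/a_j$ for $j<m$. They imply the bound on $w_m$. Taking equality throughout gives positive supporting weights. Q.E.D.

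**Theorem 3.** Let $s=1$, $m\ge2$, $M\ge1$ and $0\le\theta<1$, and let $\beta$ be a positive integer. There is a finite $X$ satisfying (B1) and (B3), with $q=m\beta$, in which $x^0$ is Pareto efficient and

$$\varepsilon(X)\le\frac M2\left(\frac{Mq}{2m}\right)^{-\left(\frac{2-\theta}{1-\theta}\right)^{m-1}}.$$

Proof: In Lemma 4 take $b_j=\beta$ for all $j$, and choose successively

$$c_j=\left\lfloor M^\kappa(\beta N_{j-1})^{\kappa-1}\right\rfloor\ge1 .$$

Then $c_j^{1-\theta}\le M(\beta N_{j-1})^\theta$. Hence $c_j\le M(c_j\beta N_{j-1})^\theta\le Ma_j^\theta$, and (B3) holds.

Also $a_j\ge\frac12(M\beta N_{j-1})^\kappa$. The numbers $U_j=M\beta N_j/2$ therefore satisfy $U_j\ge U_{j-1}^{1+\kappa}$, with $U_0=Mq/(2m)$. Lemma 4 gives $\varepsilon(X)\le M/(2U_{m-1})$, and the result follows. Q.E.D.

The zeros in these examples are not the cause of the small weights. Adding the data of $x^0$ to every other unit makes all data positive and leaves the supporting weights unchanged. Assumption (B3) then holds with $2M$ in place of $M$.

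## 5. Case of bounded outputs

In this section (B1) and (B3) hold with $\theta=0$ and $M$ an integer. Thus $|g(x)|\le M$, while the inputs may still be unbounded. Write $b=f^0$ and let $m\ge2$.

For an ordering $b_1,\dots,b_m$ of the components of $b$, define

$$N_0=1,\qquad N_j=N_{j-1}(Mb_jN_{j-1}+1)\qquad(1\le j<m). \tag{4}$$

Let $D(b,M)$ be the largest value of $b_mN_{m-1}$ over all orderings. For $M=1$ and $b=(1,\dots,1)$, its values for $m=2,3,4,5,6$ are

$$2,\quad 6,\quad 42,\quad 1806,\quad 3263442,$$

each one less than a Sylvester number.

**Lemma 5.** Let $s=1$, and let $x^0$ be Pareto efficient in a finite set $Y$. Choose a supporting weight that maximizes $\min_iw_i$, and let $w_{i_0}$ be a smallest input weight. Then every nonempty $I\subset\{1,\dots,m\}\setminus\{i_0\}$ satisfies

$$\prod_{i\in I}\frac{w_i}M\ \le\ 1-\sum_{i\in I}b_iw_i. \tag{5}$$

Proof: Here $\mu=1/g^0$, and $0<w_i\le1$ by Lemma 1. If $w_i=w_{i_0}$ for some $i\in I$, then the left side of (5) is at most $w_{i_0}$, and the right side is at least $w_{i_0}$. So suppose that $w_i>w_{i_0}$ for all $i\in I$.

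Let $T=\{x\in Y^0:w^Tf(x)=g(x)/g^0\}$. A subscript $I$ denotes restriction to the coordinates in $I$. Consider

$$z=\min\Big\{\sum_{x\in T}\lambda(x)g(x):\ \sum_{x\in T}\lambda(x)f_I(x)=b_I,\ \lambda\ge0\Big\}.$$

Since $x^0\in T$, and since $g(x)\ge g^0w_I^Tf_I(x)$ on $T$, we have

$$g^0w_I^Tb_I\le z\le g^0. \tag{6}$$

Suppose that $z=g^0$. Duality gives $p\in R^m$, zero outside $I$, with $p^Tb=1$ and $p^Tf(x)\le g(x)/g^0$ on $T$. For small $\eta>0$, the input weights $w+\eta(w-p)$ still satisfy (1). Their components outside $I$ have been multiplied by $1+\eta$, and those in $I$ still exceed $w_{i_0}$. This contradicts the choice of $w$. Hence $z<g^0$.

Take a basic optimal $\lambda$. The vectors $f_I(x)$ on its support are linearly independent. Choose a nonempty $J\subset I$ on which they form a square nonsingular matrix, and let $\Delta$ be the absolute value of its determinant. Then $\Delta z$ is an integer, so $z\le g^0-1/\Delta$.

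Multiply row $i$ of this matrix by $g^0w_i/M$. Every column now has norm at most $g(x)/M\le1$. Hadamard's inequality gives $\Delta\prod_{i\in J}(g^0w_i/M)\le1$. With (6), we obtain

$$1-w_I^Tb_I\ \ge\ \frac1{g^0\Delta}\ \ge\ \prod_{i\in J}\frac{w_i}M\ \ge\ \prod_{i\in I}\frac{w_i}M .$$

Q.E.D.

**Theorem 4.** Assume (B1) and (B3) with $s=1$, $m\ge2$, $\theta=0$ and $M$ an integer. Let $D=D(f^0,M)$. The following are equivalent.

(i) $x^0$ is Pareto efficient in $X$.

(ii) $x^0$ is supported on $X$ by weights that are all at least $1/D$.

(iii) $x^0$ is Pareto efficient in $\{x\in X:|f(x)|\le MD-1\}$.

For every prescribed $f^0$ and $M$, these constants are best possible over all such $X$: the number $1/D$ cannot be increased, and $MD-1$ cannot be decreased.

Proof: To prove (i) ⇒ (ii), it suffices by compactness to treat a finite $Y\subset X$. Choose $w$ and $i_0$ as in Lemma 5. Renumber the inputs so that $i_0=m$ and $b_1\ge\dots\ge b_{m-1}$, and use this ordering in (4). Put

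$$B_j=Mb_j,\qquad r_j=\frac{B_j}{B_jN_{j-1}+1}\qquad(1\le j<m).$$

Then

$$1-\sum_{l\le j}r_l=\frac1{N_j}=\prod_{l\le j}\frac{r_l}{B_l}. \tag{7}$$

Let $\sigma_1\ge\dots\ge\sigma_{m-1}>0$ be the numbers $b_iw_i$, $i<m$, in decreasing order. A product of any $j$ of the $B_i$ is at most $B_1\cdots B_j$. Hence (5) gives

$$\prod_{l\le j}\frac{\sigma_l}{B_l}\le1-\sum_{l\le j}\sigma_l\qquad(1\le j<m). \tag{8}$$

We claim that $S_j=\sum_{l\le j}(r_l-\sigma_l)\ge0$ for all $j<m$. Otherwise take the least $j$ with $S_j<0$. By (7) and (8), $\prod_{l\le j}\sigma_l<\prod_{l\le j}r_l$. On the other hand, summation by parts gives

$$\sum_{l\le j}\log\frac{r_l}{\sigma_l}\le\sum_{l\le j}\frac{r_l-\sigma_l}{\sigma_l}=\sum_{l<j}S_l\Big(\frac1{\sigma_l}-\frac1{\sigma_{l+1}}\Big)+\frac{S_j}{\sigma_j}<0,$$

a contradiction. Therefore

$$b_mw_m=1-\sum_{l<m}\sigma_l\ge\frac1{N_{m-1}},$$

and $\min_iw_i\ge1/D$. Also $\mu=1/g^0\ge1/M\ge1/D$, because $D\ge N_1>M$. This proves (ii).

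Clearly (ii) ⇒ (i) ⇒ (iii). If (iii) holds, the part just proved gives weights of at least $1/D$ that support $x^0$ on the set in (iii). Every other DMU has $|f(x)|\ge MD$, so $w^Tf(x)\ge M\ge\mu g(x)$. Thus (ii) holds.

For sharpness, take an ordering that attains $D$, and apply Lemma 4 with all $c_j=M$. Then $x^0$ is efficient, and every supporting weight has $w_m\le1/D$.

Now add the DMU $((MD-1)e_m;\,M)$. Its constraint requires $w_m>1/D$. By Lemma 1, $x^0$ is not Pareto efficient in the enlarged set. It remains Pareto efficient in every subset that omits the new DMU, whose input norm is $MD-1$. Q.E.D.

For several bounded outputs, the method of Lemma 5 gives a bound that is only singly exponential in $s$.

**Theorem 5.** Let $m\ge2$ and $\theta=0$, and let $M$ be a positive integer.

(i) Assume (B1) and (B3). If $x^0$ is Pareto efficient in $X$, then

$$\varepsilon(X)\ge\big(4^d\,|f^0|\,M^{s+2}\big)^{-2^m}.$$

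(ii) Let $s\ge2$, let $p_1,\dots,p_s$ be distinct primes with sum at most $M$ and product $P$, and let $\beta$ be a positive integer. There is a finite $X$ satisfying (B1) and (B3), with $|f^0|<s+m\beta$, in which $x^0$ is Pareto efficient and

$$\varepsilon(X)\le(\beta P)^{-2^{m-2}}.$$

Proof: (i) By compactness we may take $X$ finite. Let $W$ attain $\varepsilon(X)$. Let $T$ consist of $-h(x^0)$ and all $h(x)$ with $W^Th(x)=0$. Put $v=(b,0)\in R^d$ and $A=4^d|b|M^{s+1}$.

Let $\tau$ be any component of $W$, and put

$$I=\{i:W_i>\tau\},\qquad \Pi=\prod_{i\in I,\ i\le m}\frac M{w_i}.$$

We claim that

$$\tau\ge\frac1{A\Pi}. \tag{9}$$

If $I$ is empty, this follows from $1=W^Tv\le\tau|b|$. Suppose that $I$ is nonempty.

Then $v_I$ lies in the cone generated by $\{z_I:z\in T\}$. Otherwise Farkas' lemma gives $p$, zero outside $I$, with $p^Tv=1$ and $p^Tz\le0$ on $T$. In particular $p^Th(x^0)=0$. For small $\eta>0$, the vector $W+\eta(W-p)$ is then a supporting weight with a larger minimum, which is impossible.

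Write $v_I=\sum_z\lambda_zz_I$, with $\lambda_z\ge0$ and at most $d$ linearly independent vectors $z_I$. By Cramer's rule and integrality, each $\lambda_z$ is at most the absolute value of a minor with rows in $I$ and columns from $T\cup\{v\}$. Multiply input row $i$ by $w_i/M$ and each output row by $1/M$. Every such column then has norm at most 2. Hence $\lambda_z\le2^dM^s\Pi$.

The negative part of each $z\in T$ has norm at most $M|b|$. Since $W^Tz=0$, it follows that $W_I^Tz_I\le\tau M|b|$. Therefore

$$1=W^Tv\le W_I^Tv_I+\tau|b|\le(d\,2^dM^s\Pi+1)\,\tau M|b|\le\tau A\Pi ,$$

which proves (9).

Number the inputs by decreasing weight, and put $Q_j=A\prod_{i\le j}(M/w_i)$. Taking $\tau=w_j$ in (9) gives $w_j\ge1/Q_{j-1}$, so $MQ_j\le(MQ_{j-1})^2$. Taking $\tau=\varepsilon(X)$ now gives

$$\varepsilon(X)\ge1/Q_m\ge(MA)^{-2^m}.$$

(ii) By the Chinese remainder theorem there are integers $1\le c_r<p_r$ and $k$ such that

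$$\sum_{r=1}^s\frac{c_r}{p_r}=k+\frac1P .$$

Since $s\ge2$, we have $1\le k<s$. Put $K_1=P$, and for $2\le j<m$ put $a_j=\beta K_{j-1}+1$ and $K_j=a_jK_{j-1}$. Then

$$\sum_{j=2}^{m-1}\frac\beta{a_j}=\frac1P-\frac1{K_{m-1}},\qquad \beta K_{m-1}\ge(\beta P)^{2^{m-2}}. \tag{10}$$

Let $X$ consist of $x^0=(k,\beta,\dots,\beta;\ c_1,\dots,c_s)$, the units $(e_1;\,p_re_r)$ for $1\le r\le s$, and the units $(a_je_j;\,p_1e_1)$ for $2\le j<m$. After normalization, the positive weights

$$w_1=1,\qquad w_j=\frac1{a_j}\ \ (2\le j<m),\qquad w_m=\frac1{\beta K_{m-1}},\qquad \mu_r=\frac1{p_r}$$

support $x^0$. So $x^0$ is Pareto efficient.

For any supporting weight put $\rho=p_1\mu_1$. The constraints give $\rho\le w_1\le1$, $\mu_r\le w_1/p_r$, and $w_j\ge\rho/a_j$ for $2\le j<m$. Since $c_1/p_1\ge1/P$,

$$kw_1+\beta\sum_{j=2}^mw_j=\sum_r c_r\mu_r\le w_1\Big(k+\frac1P\Big)-(w_1-\rho)\frac{c_1}{p_1}\le kw_1+\frac\rho P .$$

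By (10), $w_m\le\rho/(\beta K_{m-1})\le(\beta P)^{-2^{m-2}}$. Q.E.D.

For fixed $s$ and large $M$, Bertrand's postulate provides primes $p_r\in(M/2^{r+1},M/2^r]$, whose product is at least a constant times $M^s$. Fix $m,s\ge2$, and let $B$ and $M$ be large. Over all data sets of this section in which $x^0$ is Pareto efficient and $|f^0|\le B$, the worst-case value of $\log(1/\varepsilon(X))$ therefore lies between $2^{m-2}\log(BM^s)$ and $2^{m+1}\log(BM^s)$, up to additive constants depending only on $m$ and $s$.
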